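\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=26mm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Nn}{\mathbb N_0}
\newcommand{\LL}{\mathbf L}
\newcommand{\VV}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\lc}{\underline c}
\newcommand{\lcq}{\underline q}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\setlist[enumerate]{label=\textup{(\alph*)},topsep=4pt,itemsep=3pt,parsep=0pt,leftmargin=*}

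\title{\textbf{The Query Cost of Arbitrarily Accurate\\ Reconstruction of Derivatives}\\[5pt]
\large under Smooth Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider procedures that approximate a finite linear combination of derivatives of a smooth function of one real variable through noiseless scalar queries to its values and derivatives. Exact computation is known to need one query for each nonzero coefficient. We determine the least number of queries with which the error can be made arbitrarily small. At a single node, it is the least total price of a covering of the active orders by segments of consecutive integers, a segment of length $\ell$ having price $\min\{\ell,\lceil\ell/2\rceil+1\}$. The costs at distinct nodes add. Thus the cost depends only on which coefficients are nonzero, and it always exceeds half the exact cost. It is attained by linear formulas on perturbed Gauss nodes. With one query fewer, the worst-case error on each $C^m$ ball stays above a positive constant, even for adaptive procedures using arbitrary real nodes and orders. In particular, a derivative of order $r\ge2$ of $f\circ\exp$ needs $r$ queries to $f$ for exact computation and $\lceil r/2\rceil+1$ for arbitrary accuracy. For $s$ generic combinations of $N$ consecutive derivatives at a point of a bounded interval, we determine the cost to within one query. Finally, for a smooth change of variables at a fixed point, we prove that the number of queries saved by approximation is either zero at every order or tends to infinity with the order, and we decide the alternative from the Taylor series of the change.
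\end{abstract}

\section{Introduction}

A numerical procedure is seldom required to return a derivative without error. It is usually enough that the error can be reduced at will by adjusting a parameter, as in a difference quotient. A lower bound for exact reconstruction says nothing, in principle, about this weaker requirement, because a limit of formulas with few terms may have many terms. To know how much information a derivative requires, we must therefore examine the exact and the approximate tasks separately.

The exact task was settled by Castro Mar\'in~\cite{castro}. In his model, a query $(z,k)$ to an unknown smooth function $f$ returns the number $f^{(k)}(z)$, and internal operations are free. For a known diffeomorphism $\chi$, he proves that a procedure computing $(f\circ\chi)^{(r)}(t)$ must query every derivative of $f$ that has a nonzero coefficient in the chain rule. For example,
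\[
(f\circ\exp)^{(4)}(0)=f'(1)+7f''(1)+6f'''(1)+f^{(4)}(1)
\]
requires four queries. However, Taylor's formula gives
\begin{equation}\label{eq:intro}
\begin{aligned}
(f\circ\exp)^{(4)}(0)={}&\frac{f'(1+\eps)+f'(1-\eps)}2+7f''(1-\eps^2)\\
&+\frac3{\eps^3}\Bigl(f'(1+\eps)-f'(1-\eps)-2\eps f''(1-\eps^2)\Bigr)+O(\eps^2),
\end{aligned}
\end{equation}
and this expression uses only three. We ask for the least number of queries that permits an arbitrarily small error, and we call it the \emph{limit cost}. It is related to the exact cost as border rank is related to rank in algebraic complexity~\cite{bini}.

Worst-case errors of adaptive procedures are the subject of information-based complexity~\cite{tw}. In numerical differentiation, Sadiq and Viswanath~\cite{sv} and Bencomo, Igot, and Maltes~\cite{bim} study when a stencil of function values gains an order of accuracy, and Davydov and Schaback~\cite{ds} minimize seminorms of the weights on given nodes. Data of mixed orders belong to Birkhoff interpolation~\cite{ljr}, where the regularity theorem of Atkinson and Sharma~\cite{as} and its behavior under coalescence of nodes~\cite{dlr} are classical. The closest work that we know concerns sums of shifted powers, which are dual to queries on polynomials of degree at most $d$. Garc\'ia-Marco and Koiran~\cite{gk} obtain linear lower bounds over $\R$ by doubling interpolation conditions, and they represent every polynomial of degree $d$ with $\lceil(d+1)/2\rceil$ shifted powers. Garc\'ia-Marco, Koiran, and Pecatte~\cite[Section 3.1]{gkp} use Legendre polynomials to prove that a real independence criterion is sharp. These results concern exact identities in a fixed degree. They neither provide formulas that converge for smooth functions nor determine which functionals are limits of short formulas.

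Fix a combination $L(f)=\sum_{k\in A}b_kf^{(k)}(a)$ with all $b_k\ne0$. We prove that its limit cost is
\[
\mu(A)=\min\sum_{i}\min\bigl\{|S_i|,\ \lceil|S_i|/2\rceil+1\bigr\},
\]
where the outer minimum runs over the coverings of $A$ by disjoint segments $S_i$ of consecutive integers. The values of the coefficients play no role. If $A$ consists of $N\ge2$ consecutive orders, the cost is $\lceil N/2\rceil+1$. If $A$ contains no two consecutive orders, nothing is saved. For the upper bound, we displace the nodes of a Gauss rule so that its error term becomes a prescribed combination of derivatives. For the lower bound, we associate with any set of queries a set of orders that it reaches, and we construct a perturbation of controlled size for each order that it does not reach. This bound allows adaptive choices of real nodes and orders and requires no regularity of the rules.

The results thus fall into three groups. First, we obtain the limit cost of every finite combination of derivatives at finitely many real nodes (Theorem~\ref{thm:main}), which identifies the closure of the set of all formulas with $q$ queries. Second, we treat several responses simultaneously (Theorem~\ref{thm:lists}). Their limit cost always exceeds half their exact cost. For $s$ generic combinations of $N$ consecutive derivatives at a point of a bounded interval, it is $\lceil sN/(s+1)\rceil$ or one more. Third, we return to changes of variables (Theorem~\ref{thm:dichotomy}). At a point $t$, the saving tends to infinity with the order if the integers $j\ge1$ with $\chi^{(j+1)}(t)\ne0$ have greatest common divisor one, and it is zero at every order otherwise.

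We first define the limit cost and the covering number. We then construct the perturbations and the formulas, and combine them to obtain the cost. The last part treats changes of variables and the limits of the statements.

\section{Query Model and Limit Cost}

\subsection{Functionals, Procedures, and Errors}

Fix an open interval $I\subseteq\R$. A \emph{query} is a pair $(z,k)\in I\times\Nn$, and its response on $f\in C^\infty(I)$ is $f^{(k)}(z)$. We say that $h$ \emph{vanishes on} a set $E$ of queries if all the corresponding responses are zero. As in~\cite{castro}, a \emph{procedure} is deterministic and chooses each query, and finally its output, from the preceding responses. Its rules are otherwise arbitrary. We allow outputs in $\R^s$. A \emph{formula} is a procedure that makes fixed queries and returns fixed linear combinations of the responses.

\begin{definition}[Local functionals and active pairs]
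A \emph{local functional} is a finite sum
\[
L(f)=\sum_{a,k}b_{a,k}f^{(k)}(a),\qquad a\in I,\quad b_{a,k}\in\R.
\]
The pair $(a,k)$ is \emph{active} if $b_{a,k}\ne0$. The largest active $k$ is the \emph{order} of $L$. For a list $\LL=(L_1,\ldots,L_s)$, a pair is active if it is active in some $L_l$. We write $A_a$ for the set of orders active at $a$, and
\[
c(\LL)=\sum_a|A_a|.
\]
\end{definition}

By the Hermite interpolation argument of~\cite[Theorems 8.6 and 8.9, Lemma 9.3]{castro}, $c(\LL)$ is the cost of computing $\LL$ exactly. A single functional is regarded as a list with $s=1$.

\begin{definition}[Limit cost]
For $m\in\Nn$, let $\|f\|_m=\max_{j\le m}\sup_I|f^{(j)}|$, and let $W_m$ be the set of $f\in C^\infty(I)$ with $\|f\|_m\le1$. Define
\[
\err_m(\LL,q)=\inf_{\mathscr A}\ \sup_{f\in W_m}\ \max_{l}\,|\mathscr A(f)_l-L_l(f)|,
\]
where $\mathscr A$ runs over the procedures that produce an output $\mathscr A(f)$ after at most $q$ queries on every $f\in W_m$. The \emph{limit cost} $\lc(\LL)$ is the least $q$ such that $\err_m(\LL,q)=0$ for some $m$.
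\end{definition}

Note that $\lc(\LL)\le c(\LL)$. The next lemma is the standard indistinguishability argument~\cite{tw}.

\begin{lemma}[Computation on the zero function]\label{lem:zero}
Suppose that $\mathscr A$ approximates $\LL$ with error at most $\eta$ on $W_m$, and let $E$ be the set of its queries on $f=0$. If $h$ is smooth, vanishes on $E$, and has $\|h\|_m<\infty$, then $|L_l(h)|\le\eta\|h\|_m$ for every $l$.
\end{lemma}

\begin{proof}
We may assume $\|h\|_m=1$. By induction on the queries, the computations on $h$ and $-h$ coincide with the computation on $0$. Their common output $y$ satisfies $|y_l-L_l(h)|\le\eta$ and $|y_l+L_l(h)|\le\eta$, whence $|L_l(h)|\le\eta$.
\end{proof}

\subsection{Coverings of the Active Orders}

\begin{definition}[Covering number]
A \emph{segment} is a finite nonempty set of consecutive elements of $\Nn$. The \emph{price} of a segment of length $\ell$ is
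\[
\kappa(\ell)=\min\{\ell,\lceil\ell/2\rceil+1\}.
\]
For a finite set $A\subseteq\Nn$, let $\mu(A)$ be the least total price of a family of disjoint segments covering $A$, with $\mu(\varnothing)=0$. For a list, let $\mu(\LL)=\sum_a\mu(A_a)$.
\end{definition}

The first prices are $1,2,3,3,4,4,5,5$. Since $\kappa$ is nondecreasing, we may always take segments whose endpoints belong to $A$. Hence, for $A=\{k_1<\cdots<k_p\}$, the number $\mu(A)=\mu_p$ is computed from
\[
\mu_0=0,\qquad \mu_j=\min_{1\le i\le j}\bigl(\mu_{i-1}+\kappa(k_j-k_i+1)\bigr).
\]

\begin{lemma}[Properties of the covering number]\label{lem:mu}
The function $\mu$ is monotone under inclusion. Moreover, for a finite nonempty set $A$, the following properties hold.
\begin{enumerate}
\item We have $|A|/2<\mu(A)\le|A|$. If $A$ is a segment, then $\mu(A)=\kappa(|A|)$.
\item If a segment of length $2j$ contains $j+1+\sigma$ elements of $A$, then $\mu(A)\le|A|-\sigma$. Conversely, if $\mu(A)<|A|$, such a segment exists with $\sigma\ge1$.
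\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is immediate, and singletons give $\mu(A)\le|A|$. We have $\kappa(\ell)\ge(\ell+1)/2$ for every $\ell$ and $\kappa(\ell)\ge\ell/2+1$ for $\ell\ge2$. Thus $\mu(A)>|A|/2$. If $|A|\ge2$, a covering has either two segments or a segment of length at least two, so $\mu(A)\ge\lceil|A|/2\rceil+1$. This proves (a).

For (b), cover $A$ by the given segment and singletons. Conversely, if $\mu(A)<|A|$, some segment $S$ of an optimal covering satisfies $|A\cap S|>\kappa(|S|)$. Then $\kappa(|S|)=j+1$ with $j=\lceil|S|/2\rceil$, and we extend $S$ to length $2j$ if necessary.
\end{proof}

\section{Queries Indispensable for Approximation}\label{sec:lower}

Hermite interpolation gives a perturbation that vanishes on given queries, but its size may be unbounded as the nodes approach each other. We need perturbations whose size is independent of the nodes.

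\subsection{Zeros of Successive Derivatives}

The following count is a form of the Budan--Fourier theorem; compare~\cite[Section 2.1]{ljr}. We prove it in the form that we use.

\begin{lemma}[Simple and double conditions]\label{lem:bf}
Let $Q$ be a real polynomial and $\ell\ge1$, and suppose that $Q^{(\ell)}$ has no zero in $[\alpha,\beta]$. Consider $u+v$ distinct points of this interval. Suppose that $Q$ vanishes at $u$ of them, and that two consecutive members of $Q,Q',\ldots,Q^{(\ell)}$ vanish at each of the other $v$. Then $u+2v\le\ell$.
\end{lemma}

\begin{proof}
None of $Q,\ldots,Q^{(\ell)}$ is the zero polynomial. Away from their zeros, let $S(x)$ be the number of indices $0\le i<\ell$ with $Q^{(i)}(x)Q^{(i+1)}(x)<0$. This function is locally constant and takes values in $\{0,\ldots,\ell\}$. Hence the jumps $\Delta(z)=S(z-)-S(z+)$ satisfy
\[
\sum_{z\in[\alpha,\beta]}\Delta(z)=S(\alpha-)-S(\beta+)\le\ell.
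\]

Fix $z\in[\alpha,\beta]$ and divide the indices $i$ with $Q^{(i)}(z)=0$ into maximal runs. No run contains $\ell$. If $Q^{(i)}(z)=0$, then $Q^{(i)}Q^{(i+1)}$ passes from negative to positive at $z$, so $i$ contributes $1$ to $\Delta(z)$. If $i$ immediately precedes a run of length $n$, then $Q^{(i+1)}$ has a zero of multiplicity exactly $n$. In this case $i$ contributes $0$ for even $n$ and at least $-1$ for odd $n$. The remaining indices contribute nothing.

Consequently, a run of length $n$ accounts for $n$ if it begins at $0$, and for at least $2\lfloor n/2\rfloor$ otherwise. Thus $\Delta\ge0$ throughout the interval, $\Delta\ge1$ at the first $u$ points, and $\Delta\ge2$ at the other $v$.
\end{proof}

\subsection{Orders Reached by a Family of Queries}

\begin{definition}[Reach]
Let $E$ be a finite family of queries, of which $\nu_j$ have order $j$. Define $n_{-1}=0$ and
\begin{equation}\label{eq:queue}
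n_j=\begin{cases}
\nu_j,&n_{j-1}\le1,\\
n_{j-1}-1+2\nu_j,&n_{j-1}\ge2.
\end{cases}
\end{equation}
The \emph{reach} of $E$ is $R(E)=\{j\in\Nn:n_j\ge1\}$.
\end{definition}

The reach depends only on the orders of the queries, and it contains all these orders.

\begin{lemma}[Price of the reach and polynomials outside it]\label{lem:reach}
Let $E$ be a finite family of queries.
\begin{enumerate}
\item The set $R(E)$ is finite and $\mu(R(E))\le|E|$.
\item Suppose that all the nodes lie in $[-\delta,\delta]$, with $\delta>0$, and let $k\in\Nn\setminus R(E)$. There exists a polynomial $P$ of degree $k$ that vanishes on $E$ and satisfies
\begin{equation}\label{eq:Pbound}
P^{(k)}=1,\qquad |P^{(j)}(0)|\le(2\delta)^{k-j}\quad(0\le j<k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\proofstep{1. Division into blocks.}
Suppose that $n_{p-1}\le1$ and $\nu_p\ge1$. While $n_j\ge2$, the sequence decreases by at most one at the next step, and by exactly one when no queries remain. Hence there is a least $p'\ge p$ with $n_{p'}=1$. We call $\{p,\ldots,p'\}$ a \emph{block}. By~\eqref{eq:queue},
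\begin{equation}\label{eq:block}
n_j=\nu_p+2(\nu_{p+1}+\cdots+\nu_j)-(j-p)\ge1\qquad(p\le j\le p').
\end{equation}
After $p'$, the sequence is zero until another block begins. Thus $R(E)$ is the disjoint union of finitely many blocks. Taking $j=p'$, we find that the length of a block is
\begin{equation}\label{eq:length}
\ell=\nu_p+2(\nu_{p+1}+\cdots+\nu_{p'}).
\end{equation}

\proofstep{2. Proof of (a).}
Let $q$ be the number of queries whose orders lie in the block. If $\nu_p=1$, then $p'=p$ and $\ell=q=1$. Otherwise, $\ell=2q-\nu_p\le2q-2$. In both cases $\kappa(\ell)\le q$, and we sum over the blocks.

\proofstep{3. Reduction for (b).}
For $k=0$, take $P=1$. Let $k\ge1$. No query has order $k$, and a polynomial of degree $k$ vanishes on the queries of higher order, so we discard them. For each $j<k$ outside $R(E)$, add the query $(0,j)$. This changes $n_j$ from $0$ to $1$ and affects no other term, because~\eqref{eq:queue} treats these two values alike. No block contained $k$, so the blocks of the new family partition $\{0,\ldots,k-1\}$.

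It suffices to treat families with pairwise distinct nodes. Indeed, any family is a limit of such families with the same orders and with nodes in $[-\delta,\delta]$. By~\eqref{eq:Pbound}, a subsequence of the corresponding polynomials converges, and its limit has the required properties.

\proofstep{4. Doubling of conditions.}
For each query $(z,j)$, impose $P^{(j)}(z)=0$. If $j$ is not the first element of its block, impose also $P^{(j+1)}(z)=0$. By~\eqref{eq:length}, these are exactly $k$ homogeneous linear conditions. Some nonzero polynomial $P$ of degree at most $k$ satisfies them.

We claim that $P^{(j)}$ has a zero in $[-\delta,\delta]$ for every $j<k$. This is one of the conditions if $\nu_j\ge1$. Otherwise, $j$ belongs to a block beginning at some $p<j$. If $P^{(j)}$ had no zero, Lemma~\ref{lem:bf}, with $Q=P^{(p)}$ and $\ell=j-p$, would give
\[
\nu_p+2(\nu_{p+1}+\cdots+\nu_{j-1})\le j-p.
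\]
Since $\nu_j=0$, this contradicts~\eqref{eq:block}.

\proofstep{5. Size of the polynomial.}
The derivative of order $\deg P$ is a nonzero constant, so the claim forces $\deg P=k$. Normalize $P^{(k)}=1$. For $j<k$, integration from a zero of $P^{(j)}$ gives $\max|P^{(j)}|\le2\delta\max|P^{(j+1)}|$ on $[-\delta,\delta]$. This proves~\eqref{eq:Pbound}.
\end{proof}

The doubling in Step 4 follows the idea of the Atkinson--Sharma theorem~\cite{as}, as used in~\cite{gk}. What we add is the determination of the orders that escape a given family, together with the bound~\eqref{eq:Pbound}.

\subsection{Perturbations of Uniform Size}

\begin{proposition}[A bounded family of perturbations]\label{prop:perturb}
Let $L$ be a nonzero local functional. There exist a finite-dimensional space $\VV\subseteq C_c^\infty(I)$ and a bounded set $\HH\subseteq\VV$ with the following property. For every set $E$ of fewer than $\mu(L)$ queries, some $h\in\HH$ vanishes on $E$ and satisfies $L(h)=1$.
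\end{proposition}

\begin{proof}
\proofstep{1. Choice of the space.}
Let $r$ be the order of $L$. Let $\beta$ be the least and $B$ the sum of the absolute values of its nonzero coefficients. Choose $\delta>0$ so that $2\delta B\le\beta/2$ and the intervals $[a-\delta,a+\delta]$ around the active nodes are disjoint and contained in $I$. In particular, $2\delta<1$.

Put $\delta_i=2^{-i}\delta$. For each active node $a$ and $0\le i\le r$, fix a smooth function $\theta_{a,i}$ supported in $\{|u-a|<\delta_i\}$ and equal to one in a neighborhood of $\{|u-a|\le\delta_{i+1}\}$. Let $\VV$ be spanned by the functions $\theta_{a,i}(u)(u-a)^j/j!$, with $j\le r$. Let $\HH$ consist of their combinations with coefficients of absolute value at most $2/\beta$.

\proofstep{2. Separation of the nodes.}
Let $|E|<\mu(L)$. For some active node $a$, fewer than $\mu(A_a)$ queries have their node in $[a-\delta,a+\delta]$. Since $\mu(A_a)\le r+1$, one of the $r+1$ disjoint sets $\{\delta_{i+1}<|u-a|\le\delta_i\}$ contains no node of $E$. Fix this $i$, and let $E'$ consist of the queries $(z-a,j)$ with $(z,j)\in E$ and $|z-a|\le\delta_{i+1}$.

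\proofstep{3. An active order that is not reached.}
By Lemma~\ref{lem:reach}(a), $\mu(R(E'))\le|E'|<\mu(A_a)$. By monotonicity, there exists $k\in A_a\setminus R(E')$. Take $P$ from Lemma~\ref{lem:reach}(b) and put $h_0(u)=\theta_{a,i}(u)P(u-a)$. Near each node of $E$, this function equals either $P(u-a)$ or zero, and so it vanishes on $E$. By~\eqref{eq:Pbound},
\[
|L(h_0)|=\Bigl|b_{a,k}+\sum_{j<k}b_{a,j}P^{(j)}(0)\Bigr|\ge\beta-2\delta B\ge\beta/2.
\]
Since $|P^{(j)}(0)|\le1$ for every $j$, the function $h=h_0/L(h_0)$ belongs to $\HH$.
\end{proof}

\section{Formulas on Coalescing Nodes}\label{sec:upper}

We now construct formulas for $s$ responses at once. Throughout this section, $s,d\ge1$ are integers and
\[
n=sd,\qquad N=(s+1)(d+1)=n+1+d+s.
\]

\subsection{Selection of the Nodes}

For a polynomial $\omega$, define an $s\times d$ matrix $M(\omega)$ and an $s\times s$ matrix $K(\omega)$ by
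\[
M(\omega)_{ij}=\int_{i-1}^{i}\omega(u)u^j\,du,\qquad
K(\omega)_{il}=\int_{i-1}^{i}\omega(u)u^{d+l}\,du,
\]
where $1\le i\le s$, $0\le j<d$, and $0\le l<s$.

\begin{lemma}[Perturbed Gauss nodes]\label{lem:nodes}
For every $s\times d$ matrix $C$ in a neighborhood of zero, there is a unique monic polynomial $\omega_C$ of degree $n$ such that
\begin{equation}\label{eq:nodes}
M(\omega_C)=K(\omega_C)\,C.
\end{equation}
It depends continuously on $C$ and has $n$ simple zeros in $(0,s)$, and $K(\omega_C)$ is invertible.
\end{lemma}

\begin{proof}
\proofstep{1. Existence and zeros.}
Suppose that $\omega\ne0$ and $M(\omega)=0$. Then $\omega$ changes sign at least $d$ times in each interval $(i-1,i)$. Otherwise, its product with a suitable polynomial of degree less than $d$ would have constant sign there and a nonzero integral. Thus $\deg\omega\ge n$.

Equation~\eqref{eq:nodes} is a system of $n$ linear equations for the $n$ lower coefficients of $\omega_C$. We have just proved that it is nonsingular for $C=0$. It therefore has a unique, continuous solution for $C$ near zero. The polynomial $\omega_0$ has $n$ simple zeros in $(0,s)$, and they persist under small real perturbations.

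\proofstep{2. Invertibility.}
Let $\Pi(u)=\prod_{i=0}^s(u-i)$. For every polynomial $T$, integration by parts gives
\begin{equation}\label{eq:rodrigues}
\int_{i-1}^{i}(\Pi^d)^{(d)}\,T\,du=(-1)^d\int_{i-1}^{i}\Pi^d\,T^{(d)}\,du.
\end{equation}
Hence $M((\Pi^d)^{(d)})=0$. As $(\Pi^d)^{(d)}$ has degree $n$, it is a nonzero multiple of $\omega_0$.

Suppose that $K(\omega_0)\lambda=0$, and put $T=\sum_l\lambda_lu^{d+l}$. Both sides of~\eqref{eq:rodrigues} vanish for every $i$. Since $\Pi^d$ has constant sign on $(i-1,i)$, the polynomial $T^{(d)}$ has a zero in each of these $s$ intervals. Its degree is less than $s$, so $T^{(d)}=0$ and $\lambda=0$. Invertibility for $C$ near zero follows by continuity.
\end{proof}

For $s=1$, the zeros of $\omega_0$ are the Gauss--Legendre nodes on $[0,1]$. In general, $\omega_0$ is a Legendre--Angelesco polynomial, whose zeros are used in simultaneous quadrature; see~\cite{borges,vanassche}. These polynomials and their Rodrigues formula are classical. The matrix $C$ will carry the coefficients of the responses to be reconstructed.

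\subsection{Reconstruction of Consecutive Orders}

\begin{theorem}[Saving of $d$ queries]\label{thm:block}
Let $L_l(f)=\sum_{k=0}^{N-1}b_{l,k}f^{(k)}(0)$, for $1\le l\le s$, and suppose that the last $s$ columns of $(b_{l,k})$ form an invertible matrix. For every sufficiently small $\eps>0$, there exist $z_1,\ldots,z_n\in(0,s)$, depending on $\eps$, and a formula using the $N-d$ responses
\[
f(0),f(\eps),\ldots,f(s\eps),\qquad f'(\eps z_1),\ldots,f'(\eps z_n),
\]
that approximates every $L_l(f)$ with error at most
\[
C_0\,\eps\max_{j\le N}\ \max_{[0,s\eps]}|f^{(j)}|.
\]
The constant $C_0$ depends only on the list.
\end{theorem}

\begin{proof}
By homogeneity, we may assume that $|f^{(j)}|\le1$ on $[0,s\eps]$ for $j\le N$. All implicit constants below depend only on the list. We use two standard properties of divided differences~\cite{deboor}. For a smooth function $g$, the number $k!\,g[x_0,\ldots,x_k]$ is a value of $g^{(k)}$ in the convex hull of the points, which need not be distinct. Moreover, the derivative of order $j$ of $x\mapsto g[x_1,\ldots,x_n,x]$ is $j!\,g[x_1,\ldots,x_n,x,\ldots,x]$, where $x$ occurs $j+1$ times.

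\proofstep{1. Normalization and nodes.}
Put $y_j=f^{(n+1+j)}(0)/(n+j)!$ for $0\le j<d+s$. By the invertibility hypothesis, there is a fixed $s\times d$ matrix $H$ such that each $L_l$ is a fixed linear combination of $f(0),\ldots,f^{(n)}(0)$ and the quantities
\[
Y_l=y_{d+l}+\sum_{j<d}H_{lj}y_j,\qquad 0\le l<s.
\]
It suffices to approximate these numbers with error $O(\eps)$. Define
\[
C_{lj}=H_{lj}\,\eps^{d+l-j}.
\]
Since $j<d$, this matrix tends to zero with $\eps$. Let $\omega=\omega_C$ be given by Lemma~\ref{lem:nodes}, and let $z_1,\ldots,z_n$ be its zeros.

\proofstep{2. Lower orders.}
The value $f(0)$ is queried. For $1\le k\le n$, the responses determine
\[
(k-1)!\,f'[\eps z_1,\ldots,\eps z_k]=f^{(k)}(0)+O(\eps).
\]

\proofstep{3. Quadrature errors.}
Let $p$ be the polynomial of degree less than $n$ interpolating $f'$ at the points $\eps z_j$. The numbers
\[
\rho_i=\eps^{-n-1}\Bigl(f(i\eps)-f((i-1)\eps)-\int_{(i-1)\eps}^{i\eps}p(x)\,dx\Bigr),\qquad1\le i\le s,
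\]
are linear combinations of the responses. Put $G(x)=f'[\eps z_1,\ldots,\eps z_n,x]$. Newton's remainder formula gives $f'(\eps u)-p(\eps u)=\eps^n\omega(u)G(\eps u)$, so
\[
\rho_i=\int_{i-1}^i\omega(u)G(\eps u)\,du.
\]
By the properties recalled above, $\tilde y_j:=G^{(j)}(0)/j!=y_j+O(\eps)$ for $j<d+s$, and $G^{(d+s)}=O(1)$ on $[0,s\eps]$. These estimates use derivatives of $f$ up to order $n+d+s+1=N$. Taylor's formula yields
\[
\rho_i=\sum_{j<d}M(\omega)_{ij}\,\eps^j\tilde y_j+\sum_{l<s}K(\omega)_{il}\,\eps^{d+l}\tilde y_{d+l}+O(\eps^{d+s}).
\]

\proofstep{4. Higher orders.}
The matrix $K(\omega)^{-1}$ remains bounded as $\eps\to0$. By~\eqref{eq:nodes} and the definition of $C$,
\[
\eps^{-d-l}\bigl(K(\omega)^{-1}\rho\bigr)_l
=\tilde y_{d+l}+\sum_{j<d}H_{lj}\tilde y_j+O(\eps^{s-l})
=Y_l+O(\eps),
\]
because $l<s$. The number of queries is $s+1+n=N-d$.
\end{proof}

\section{Determination of the Limit Cost}

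\subsection{A Single Response}

\begin{theorem}[Limit cost of a local functional]\label{thm:main}
Let $L$ be a nonzero local functional of order $r$. Then
\[
\boxed{\lc(L)=\mu(L)=\sum_a\mu(A_a).}
\]
More precisely, the following statements hold.
\begin{enumerate}
\item For every sufficiently small $\eps>0$, there is a formula with at most $\mu(L)$ queries and error $O(\eps)$ on $W_{r+1}$. Its nodes lie in the intervals $[a,a+\eps]$ at the active nodes $a$, and its error bound involves $f$ only on these intervals.
\item For every $m\in\Nn$, we have $\err_m(L,\mu(L)-1)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\proofstep{1. Construction.}
At each active node $a$, take an optimal covering of $A_a$ by segments with endpoints in $A_a$. We approximate separately the part of $L$ belonging to each segment. Let $\ell$ be the length of a segment. If $\ell\le3$, we query its orders directly, at cost $\ell=\kappa(\ell)$.

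Let $\ell\ge4$. If $\ell$ is odd, we query the lowest order directly. There remain $N=2\lfloor\ell/2\rfloor$ consecutive orders $p,\ldots,p+N-1$, the last of which has a nonzero coefficient. Apply Theorem~\ref{thm:block}, with $s=1$ and $d=N/2-1$, to $u\mapsto f^{(p)}(a+u)$. This uses $N/2+1$ queries and derivatives up to order $p+N\le r+1$. The total for the segment is $\lceil\ell/2\rceil+1=\kappa(\ell)$. Adding these formulas proves (a).

\proofstep{2. Lower bound.}
Let $\HH$ be as in Proposition~\ref{prop:perturb}. The number $C_m=\sup_{h\in\HH}\|h\|_m$ is finite. Suppose that a procedure uses fewer than $\mu(L)$ queries and has error at most $\eta$ on $W_m$. Some $h\in\HH$ vanishes on its queries to the zero function and has $L(h)=1$. Lemma~\ref{lem:zero} gives $\eta\ge1/C_m$, which proves (b).
\end{proof}

In~\cite{castro}, the interval on which $f$ is defined is unknown. The formulas in (a) are compatible with this convention. They make a query at every active node, so they produce no output when $L(f)$ is undefined. When $L(f)$ is defined, all their queries are available for small $\eps$, and their outputs converge to $L(f)$.

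\subsection{Other Notions of Convergence}

The same threshold governs convergence without uniformity.

\begin{corollary}[Closure of the formulas with $q$ queries]
Let $\mathcal S_q$ be the set of distributions on $I$ that are linear combinations of at most $q$ queries. Its weak-$*$ closure is exactly the set of local functionals $L$ with $\mu(L)\le q$.
\end{corollary}

\begin{proof}
These functionals belong to the closure by Theorem~\ref{thm:main}(a). Conversely, let $L$ belong to the closure. If $\varphi_0,\ldots,\varphi_q$ are test functions with disjoint supports, then $\prod_iF(\varphi_i)=0$ for every $F\in\mathcal S_q$, and hence also for $F=L$. Therefore, the support of $L$ has at most $q$ points. A distribution with finite support is a local functional~\cite[Theorem 2.3.4]{hormander}.

If $\mu(L)>q$, Proposition~\ref{prop:perturb} gives $\sup_{h\in\HH}|L(h)-F(h)|\ge1$ for every $F\in\mathcal S_q$. Since $\HH$ is bounded in a finite-dimensional space of test functions, this excludes $L$ from the closure.
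\end{proof}

\begin{corollary}[Pointwise convergence and randomization]
Let $L$ be a local functional and $q<\mu(L)$. Consider procedures whose decisions are Borel functions of the preceding responses, and which terminate after at most $q$ queries on every $f\in C^\infty(I)$. No sequence of such procedures converges to $L(f)$ for every $f\in C^\infty(I)$. The same holds for convergence in probability if the rules also depend, jointly measurably, on a random seed independent of $f$.
\end{corollary}

\begin{proof}
We use the conditioning argument of average-case complexity~\cite{ww}. Give the space $\VV$ of Proposition~\ref{prop:perturb} a Euclidean norm, let $C$ bound this norm on $\HH$, and let $f$ be a standard Gaussian element of $\VV$. Fix a deterministic procedure.

Conditionally on the responses received, the law of $f$ is a translate of the standard Gaussian law on the subspace vanishing on the queries made. This follows by induction: the next query is determined by the preceding responses, and orthogonal components of a standard Gaussian vector are independent. At termination, this subspace contains some $h\in\HH$ with $L(h)=1$. Hence $L(f)$ is conditionally normal with standard deviation at least $1/C$, whereas the output is determined. Consequently,
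\[
\Pr\bigl(|\mathscr A(f)-L(f)|\le\eta\bigr)\le 2C\eta/\sqrt{2\pi}\le C\eta.
\]
By Fubini's theorem, the same bound holds with a random seed. Convergence for every $f$ would make these probabilities tend to one, by dominated convergence. This is impossible for $\eta<1/C$.
\end{proof}

\subsection{Lists of Responses}

For a list $\LL$, we write $\rank\LL$ for the dimension of its linear span.

\begin{theorem}[Simultaneous reconstruction]\label{thm:lists}
Let $\LL$ be a list of $s$ local functionals, not all zero.
\begin{enumerate}
\item We have $\max\{\rank\LL,\mu(\LL)\}\le\lc(\LL)\le c(\LL)$. In particular, $\lc(\LL)>c(\LL)/2$.
\item If $L_l(f)=\sum_{k=p}^{p+N-1}b_{l,k}f^{(k)}(a)$ for every $l$, with $N\ge1$ arbitrary, then
\[
\lc(\LL)\le\Bigl\lceil\frac{sN}{s+1}\Bigr\rceil+1.
\]
\item Suppose that $I$ is bounded, and fix $a,p,N,s$. For the lists in \textup{(b)} whose coefficients lie outside the zero set of a certain nonzero polynomial,
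\[
\lc(\LL)\ge\Bigl\lceil\frac{sN}{s+1}\Bigr\rceil.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\proofstep{1. Proof of (a).}
Avoiding finitely many hyperplanes, choose $\lambda\in\R^s$ so that $L=\sum_l\lambda_lL_l$ has all the active pairs of $\LL$. An approximation of $\LL$ gives one of $L$, so Theorem~\ref{thm:main} yields $\lc(\LL)\ge\mu(\LL)$. By Lemma~\ref{lem:mu}, $\mu(\LL)>c(\LL)/2$.

Next, choose a subspace of $C_c^\infty(I)$ of dimension $\rank\LL$ on which $h\mapsto\LL(h)$ is injective. For each $m$, there is $\gamma>0$ such that $\max_l|L_l(h)|\ge\gamma\|h\|_m$ on this subspace. Given fewer than $\rank\LL$ queries, some nonzero element of the subspace vanishes on them. By Lemma~\ref{lem:zero}, the error is at least $\gamma$.

\proofstep{2. Proof of (b).}
Let $d=\lfloor N/(s+1)\rfloor-1$, so that the asserted bound is $N-d$. If $d\le0$, we query all $N$ orders. Otherwise, we apply Theorem~\ref{thm:block} to the highest $(s+1)(d+1)$ orders and query the others directly. If the last $s$ columns are singular, we first add $\eta$ times the identity matrix to them. For small $\eta>0$ they become invertible, and each functional changes by at most $\eta$ on $W_{p+N}$. Choosing first $\eta$ and then $\eps$, we obtain $\err_{p+N}(\LL,N-d)=0$.

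\proofstep{3. Proof of (c).}
Let $q$ be the largest integer with $(s+1)q<sN$, and suppose that $\err_m(\LL,q)=0$ for some $m$. Let $\mathcal P$ be the space with basis $(u-a)^k/k!$, for $p\le k<p+N$. As $I$ is bounded, $\|\cdot\|_m$ is a norm on $\mathcal P$. In the dual basis, the restriction of $L_l$ has coordinates $b_{l,k}$. The restriction of a query $(z,j)$ has coordinates that are polynomials in $z$, and it is zero for $j\ge p+N$.

Given $\eta>0$, Lemma~\ref{lem:zero} provides a set $E$ of at most $q$ queries such that every $L_l$ has norm at most $\eta$ on the subspace of $\mathcal P$ vanishing on $E$. By the Hahn--Banach theorem, $L_l|_{\mathcal P}$ is within distance $\eta$ of the span of these queries. Hence $(b_{l,k})$ lies in the closure of the union of the images of finitely many polynomial maps
\[
\R^q\times\R^{sq}\longrightarrow\R^{sN}.
\]
There is one map for each choice of $q$ orders below $p+N$, and its variables are the nodes and weights. Since $(s+1)q<sN$, the components of each map are algebraically dependent. The product of one nonzero relation for each map vanishes at $(b_{l,k})$ and does not depend on $\LL$ or $m$.
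\end{proof}

\section{Approximate Simulation under Changes of Variables}

\subsection{Cost of a Transformed Query}

Let $\chi:J\to J'$ be a $C^\infty$ diffeomorphism between open intervals, and let $t\in J$. The chain rule has the form
\begin{equation}\label{eq:chain}
(f\circ\chi)^{(r)}(t)=\sum_{k=0}^rb_{r,k}(t)f^{(k)}(\chi(t)).
\end{equation}
Following~\cite{castro}, write $A_\chi(t,r)=\{k:b_{r,k}(t)\ne0\}$. The exact cost of~\eqref{eq:chain} is $q_\chi(t,r)=|A_\chi(t,r)|$. We denote its limit cost by $\lcq_\chi(t,r)$, taking for $I$ any open subinterval of $J'$ containing $\chi(t)$.

\begin{corollary}[Limit cost of transformed responses]\label{cor:chi}
We have $\lcq_\chi(t,r)=\mu(A_\chi(t,r))$. More generally, if $t_1,\ldots,t_s$ are distinct and their images belong to $I$, the list of responses $(f\circ\chi)^{(r_l)}(t_l)$ has limit cost $\sum_l\mu(A_\chi(t_l,r_l))$.
\end{corollary}

\begin{proof}
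The nodes $\chi(t_l)$ are distinct. Theorem~\ref{thm:main}(a) gives the upper bound and Theorem~\ref{thm:lists}(a) gives the lower bound.
\end{proof}

\begin{example}[Exponential and quadratic changes]
Let $r\ge2$. By~\cite[Examples 8.13 and 8.14]{castro}, the active orders for $\chi(t)=e^t$ are $1,\ldots,r$, and those for $\chi(t)=t^2$ on $(0,\infty)$ are $\lceil r/2\rceil,\ldots,r$. Lemma~\ref{lem:mu}(a) gives
\[
\begin{array}{c|c|c}
\chi(t)&q_\chi(t,r)&\lcq_\chi(t,r)\\ \hline
e^t&r&\lceil r/2\rceil+1\\
t^2&\lfloor r/2\rfloor+1&\lfloor r/4\rfloor+2
\end{array}
\]
In particular, the three queries in~\eqref{eq:intro} cannot be reduced to two.
\end{example}

\begin{example}[Successive changes]
Consider a derivative of order $r\ge1$ of $(f\circ\chi)\circ\psi$. The modular task of~\cite[Definition 9.2]{castro} asks for the derivatives of $f\circ\chi$ whose orders form the active set $V$ of $\psi$. Let $U$ be the union of their active orders in $f$, and let $D$ be the active set of the final derivative. The exact modular and direct costs are $|U|$ and $|D|$~\cite[Theorem 9.4]{castro}.

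The intermediate responses are independent, because their highest orders are distinct. Theorems~\ref{thm:main} and~\ref{thm:lists} therefore give the limit costs
\[
\lc_{\mathrm{dir}}=\mu(D),\qquad\max\{|V|,\mu(U)\}\le\lc_{\mathrm{mod}}\le|U|.
\]
For $\chi=\exp$ and $\psi=\log$, we have $V=U=\{1,\ldots,r\}$ and $D=\{r\}$. Thus the separation of one versus $r$ queries in~\cite[Corollary 9.6]{castro} is unchanged by approximation. In general, since $\mu(U)>|U|/2$, the limit modular cost tends to infinity with the order exactly when the exact modular cost does.
\end{example}

\subsection{A Dichotomy for the Saving}

By Lemma~\ref{lem:mu}(b), the saving depends on how densely the active orders occur. For a formal power series $v$ with $v(0)=0$, define the polynomials
\[
P^v_n(X)=\sum_{\ell=0}^n\binom X\ell[z^n]v^\ell,\qquad n\in\Nn,
\]
where $[z^n]$ extracts a coefficient. For $k\in\Nn$, we have $P_n^v(k)=[z^n](1+v)^k$. Polynomials of this kind are used in~\cite[Lemma 9.8]{castro} for multiples $n$ of the least exponent of $v$. We need them for consecutive $n$.

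\begin{lemma}[Nonvanishing of consecutive diagonals]\label{lem:diag}
If the exponents occurring in $v$ have greatest common divisor one, then $P_n^v$ is a nonzero polynomial for all sufficiently large $n$.
\end{lemma}

\begin{proof}
\proofstep{1. Removal of the first term.}
Let $\mathcal N(v)$ be the set of $n$ for which $P_n^v$ is nonzero. It always contains $0$. Since the polynomials $\binom X\ell$ are independent, $n\in\mathcal N(v)$ if and only if $[z^n]v^\ell\ne0$ for some $\ell$. For $v\ne0$, write $v=\gamma z^{d_1}(1+w)$, with $\gamma\ne0$ and $w(0)=0$. Then $[z^{d_1\ell+i}]v^\ell=\gamma^\ell P_i^w(\ell)$. A nonzero polynomial has finitely many roots, so
\begin{equation}\label{eq:shift}
i\in\mathcal N(w)\quad\Longrightarrow\quad d_1\ell+i\in\mathcal N(v)\ \text{ for all large }\ell.
\end{equation}

\proofstep{2. Residue classes.}
Fix a modulus $D\ge1$. We claim that, if $d_1<\cdots<d_p$ are the first $p$ exponents of a series $v$, the residues of $\mathcal N(v)$ contain the subgroup of $\mathbb Z/D\mathbb Z$ generated by $d_1,\ldots,d_p$. For $p=0$, this holds because $0\in\mathcal N(v)$. For $p\ge1$, the first $p-1$ exponents of $w$ are $d_2-d_1,\ldots,d_p-d_1$. By induction, the residues of $\mathcal N(w)$ contain the subgroup that they generate. By~\eqref{eq:shift}, we may add every multiple of $d_1$ modulo $D$, which proves the claim.

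\proofstep{3. Conclusion.}
Choose $p$ with $\gcd(d_1,\ldots,d_p)=1$. The claim, applied to $w$ with $D=d_1$, shows that $\mathcal N(w)$ meets every residue class modulo $d_1$. Applying~\eqref{eq:shift} to one representative of each class, we conclude that $\mathcal N(v)$ contains all large integers.
\end{proof}

\begin{theorem}[Pointwise dichotomy for the saving]\label{thm:dichotomy}
Let $\chi$ be a $C^\infty$ diffeomorphism between open intervals, fix a point $t$ of its domain, and put
\[
\Gamma=\{j\ge1:\chi^{(j+1)}(t)\ne0\}.
\]
\begin{enumerate}
\item If $\Gamma$ is empty or $\gcd\Gamma\ge2$, then $\lcq_\chi(t,r)=q_\chi(t,r)$ for every $r$.
\item If $\gcd\Gamma=1$, then $q_\chi(t,r)-\lcq_\chi(t,r)\to+\infty$ as $r\to\infty$.
\end{enumerate}
Consequently, approximation saves no query at any point and order if and only if $\chi$ is affine.
\end{theorem}

\begin{proof}
\proofstep{1. Coefficients.}
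Write the formal Taylor series of $\chi(t+z)-\chi(t)$ as $cz(1+v(z))$, where $c=\chi'(t)\ne0$. The exponents occurring in $v$ form the set $\Gamma$. Applying~\eqref{eq:chain} to $f(y)=(y-\chi(t))^k/k!$, with $k=r-n$, we obtain
\begin{equation}\label{eq:diag}
b_{r,r-n}(t)=\frac{r!}{(r-n)!}\,c^{r-n}P_n^v(r-n),\qquad0\le n\le r.
\end{equation}
Only a finite Taylor expansion is involved for each $r$.

\proofstep{2. Proof of (a).}
Some $g\ge2$ divides every element of $\Gamma$. Then $P_n^v=0$ unless $g$ divides $n$, so the active orders are congruent to $r$ modulo $g$. A segment of length $2j$ contains at most $j$ of them. The assertion follows from Lemma~\ref{lem:mu}(b) and Corollary~\ref{cor:chi}.

\proofstep{3. Proof of (b).}
Fix $j\ge1$. By Lemma~\ref{lem:diag}, there are $2j$ consecutive indices $n$ for which $P_n^v$ is nonzero. For all sufficiently large $r$, none of the corresponding coefficients~\eqref{eq:diag} vanishes. Thus $A_\chi(t,r)$ contains a segment of length $2j$, and Lemma~\ref{lem:mu}(b) gives a saving of at least $j-1$.

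\proofstep{4. Affine changes.}
If $\chi$ is affine, $\Gamma$ is empty at every point. Otherwise, $\chi''(t)\ne0$ at some point, where $1\in\Gamma$ and (b) applies.
\end{proof}

For example, take $\chi=\sin$ on $(-\pi/2,\pi/2)$. At $t=0$, no query is saved at any order. At every other point, the saving tends to infinity.

\subsection{Scope of the Results}

The responses are assumed to be exact. Our formulas divide by powers of $\eps$, and we make no claim about their stability under noise or rounding.

The restriction to real nodes is essential. Let $f$ be holomorphic near zero, let $\zeta=e^{2\pi i/3}$, and fix $\alpha,\beta\in\R$. Taylor's formula gives
\begin{multline*}
\frac13\sum_{j=0}^2\zeta^{-2j}f(\eps\zeta^j)-\frac{\eps^2}{2}f''(-\alpha\eps^6)-\frac{\eps^5}{5!}f^{(5)}(-\beta\eps^3)\\
=\eps^8\Bigl(\frac{\alpha}{2}f'''(0)+\frac{\beta}{5!}f^{(6)}(0)+\frac1{8!}f^{(8)}(0)\Bigr)+O(\eps^{11}).
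\end{multline*}
The same five responses also approximate the derivatives of orders $0,1,2,5$ at zero. Hence five complex queries suffice for every functional with active set $A=\{0,1,2,3,5,6,8\}$, whereas $\mu(A)=6$.

For several responses at the same node, Theorem~\ref{thm:lists} does not in general give the exact limit cost, and part (c) says nothing about a particular list. We also treat only fixed lists of responses. An adaptive virtual procedure with discontinuous rules may change its later queries after an arbitrarily small error, so we do not assert an approximate version of faithful simulation for all procedures.

\section{Conclusions}

We have determined how many real, noiseless queries are needed to approximate a local functional of one variable with arbitrary accuracy. As for exact computation, the answer depends only on the active pairs. The cardinality of the active set at each node is replaced by its covering number. Approximation can save almost half of the queries and never saves half, and it saves a query exactly when some segment of length $2j$ contains at least $j+2$ active orders at one node.

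For generic lists of combinations of consecutive derivatives at a point of a bounded interval, we obtained the cost to within one query. Under a smooth change of variables, the saving at a point either vanishes at every order or tends to infinity, according to a divisibility condition on the Taylor series of the change. The exact limit cost of an arbitrary list, and the corresponding problem with complex nodes, are not settled here.

\end{document}
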